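# A Short Proof of the Rates of Distributed Randomized Block Stochastic Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousefian, Yevale, and Kaushik introduced a gradient tracking method in which every agent evaluates one random block of a stochastic gradient per iteration. For smooth and strongly convex local objectives, their main theorem gives mean-square rates $1/k$ for optimality and $1/k^2$ for consensus. We give a short, self-contained proof. The tracker differs from the local sampled gradients by a correction that sums to zero over the network. After mixing, such a correction increases the squared distance to the solution only to second order in the stepsize. The method therefore obeys the scalar recursion of ordinary stochastic gradient descent, and the optimality rate needs no estimate of the consensus error. The bounds hold at every iteration and for every stepsize offset.

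## I. Introduction

A network of $m$ agents seeks the solution $x^*$ of

$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\mathbb E[f_i(x,\xi_i)], \tag{1}
$$

by exchanging vectors along the edges of a graph $\mathcal G$. The setting is that of [1].

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The variables $\xi_1,\dots,\xi_m$ are independent, and there is $\nu>0$ such that, for all $i$ and $x$,

$$
\mathbb E[\nabla f_i(x,\xi_i)]=\nabla f_i(x),\qquad \mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2 .
$$

The coordinates are partitioned into $b$ blocks. In the distributed randomized block stochastic gradient tracking method (DRBSGT) of [1], each agent computes one block of its stochastic gradient at a time. Our subject is the rate theorem for this method, [1, Theorem 1].

**Existing analyses and research gap.** Following Pu and Nedić [2], the proof in [1] derives recursions for the error of the average iterate, the consensus error, and the tracking error. The third requires four auxiliary claims to control differences of consecutive gradients. The three recursions are then solved by a simultaneous induction.

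Later analyses with full stochastic gradients and constant stepsizes [3]–[5] also treat the average and the disagreement separately. Closest to ours are the one-step Lyapunov arguments of Alghunaim [4] and of Alghunaim, Cai, and Sayed [5, Theorem 1]. They prove a perturbed descent inequality for the average and a contraction for a joint disagreement vector, and then balance the two.

The primal-dual proof of Alghunaim, Ryu, Yuan, and Sayed [6] works with the total error of all agents, as we do. It assumes exact gradients, a constant stepsize, and a symmetric positive semidefinite weight matrix, so it does not cover DRBSGT.

*Table 1: Analyses of gradient tracking for strongly convex problems*

| Reference | Gradients | Stepsize | Extra condition on $\mathbf W$ | Errors coupled in the proof |
|---|---|---|---|---|
| [1] | stochastic block | diminishing | none | average, consensus, tracking |
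| [2] | stochastic | constant or diminishing | none | average, consensus, tracking |
| [3] | stochastic | constant | symmetric | average, joint consensus and tracking |
| [4], [5, Thm. 1] | stochastic | constant | none | average, joint consensus and correction |
| [6] | exact | constant | symmetric, $\mathbf W\succeq0$ | total, dual |
| **This paper** | stochastic block | diminishing | none | total, correction |

**Main contributions.**

(i) An elementary mixing inequality, Lemma 2(b), replaces the coupling between average and disagreement. It yields one scalar recursion, Proposition 1, without estimating the consensus error, a gradient at the average iterate, or a difference of consecutive gradients.

(ii) Both parts of [1, Theorem 1] follow, without its lower bounds on the stepsize offset and the iteration index.

(iii) The proof accounts for the local gradients at $x^*$, which one estimate in [1] omits (Remark 1).

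The other ingredients are known. Subtracting the local gradient from the tracker appears in [7], [8], and our centered variables are the block version of those in [4], [5]. Lemma 1(b) is an expected-smoothness bound in the style of [9]. The treatment of the final scalar recursion goes back to Chung [10].

**Outline.** Section II recalls the method and proves two lemmas. Section III proves the theorem and compares it with the original statement. Section IV concludes.

**Notation.** The agents' vectors are stacked as the rows of bold $m\times n$ matrices, and $\bar x_k\triangleq\frac1m\sum_i x_{i,k}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a random matrix,

$$
|\mathbf v|\triangleq(\mathbb E\|\mathbf v\|^2)^{1/2},
$$

which is again a norm. The matrix $P_\ell$ is the orthogonal projection of $\mathbb R^n$ onto block $\ell$. We set $\mathbf J\triangleq\frac1m\mathbf 1\mathbf 1^T$ and $\mathbf\Pi\triangleq\mathbf I-\mathbf J$.

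Every row of $\mathbf x^*$ equals $x^*$, the rows of $\mathbf G(\mathbf x)$ are $\nabla f_i(x_i)$, and $\mathbf G^*\triangleq\mathbf G(\mathbf x^*)$. Optimality of $x^*$ means $\mathbf J\mathbf G^*=0$.

## II. Algorithm Outline

**Algorithm 1 (DRBSGT [1]).** At iteration $k\ge0$, agent $i$ draws a fresh sample $\xi_{i,k}$ and a block $\ell_{i,k}$, and computes $g_{i,k}\triangleq P_{\ell_{i,k}}\nabla f_i(x_{i,k},\xi_{i,k})$. Starting from $\mathbf x_0$ with $|\mathbf x_0|<\infty$ and from $\mathbf y_0=\mathbf g_0$, the agents update

$$
\mathbf x_{k+1}=\mathbf W(\mathbf x_k-\gamma_k\mathbf y_k),\qquad 
\mathbf y_{k+1}=\mathbf W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k, \tag{2}
$$

where the stepsizes $\gamma_k$ are positive and nonincreasing.

**Assumption 3.** The blocks $\ell_{i,k}$ are uniform on $\{1,\dots,b\}$. They are independent of one another, of the samples, and of $\mathbf x_0$.

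**Assumption 4.** The matrix $\mathbf W$ is doubly stochastic with positive diagonal.

**Assumption 5.** The graph $\mathcal G$, whose edges correspond to the positive off-diagonal entries of $\mathbf W$, is undirected and connected.

Assumptions 1–5 are in force throughout. Let $\mathscr F_k$ be generated by $\mathbf x_0$ and the draws before iteration $k$, so that $\mathbf x_k$ is $\mathscr F_k$-measurable. By induction and Assumptions 1 and 2, all iterates have finite second moments.

Define the total error, the centered gradient, and the correction by

$$
\mathbf u_k\triangleq\mathbf x_k-\mathbf x^*,\qquad 
\mathbf h_k\triangleq\mathbf g_k-\tfrac1b\mathbf G^*,\qquad 
\mathbf z_k\triangleq\mathbf y_k-\mathbf h_k .
$$

Then (2) becomes

$$
\mathbf u_{k+1}=\mathbf W(\mathbf u_k-\gamma_k\mathbf h_k-\gamma_k\mathbf z_k),\qquad 
\mathbf z_{k+1}=\mathbf W\mathbf z_k+(\mathbf W-\mathbf I)\mathbf h_k . \tag{3}
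$$

Since $\mathbf z_0=\mathbf G^*/b$ and $\mathbf J\mathbf W=\mathbf W\mathbf J=\mathbf J$, we have $\mathbf J\mathbf z_k=0$ for all $k$.

The first lemma concerns the gradients and the second concerns the network.

**Lemma 1.** Let $\mathbf\Delta_k\triangleq\mathbf G(\mathbf x_k)-\mathbf G^*$, $D_k\triangleq\mathbb E\langle\mathbf u_k,\mathbf h_k\rangle$, and

$$
\sigma^2\triangleq\tfrac{2m}{b}\nu^2+\tfrac{2(b-1)}{b^2}\|\mathbf G^*\|^2 .
$$

(a) $\mathbb E[\mathbf h_k\mid\mathscr F_k]=\mathbf\Delta_k/b$ and $\frac\mu b|\mathbf u_k|^2\le D_k\le\frac Lb|\mathbf u_k|^2$.

(b) $|\mathbf h_k|^2\le2LD_k+\sigma^2$.

*Proof.* For a fixed vector $v$ and a uniform block $\ell$,

$$
\mathbb E[P_\ell v]=\tfrac1b v,\qquad 
\mathbb E\|P_\ell v\|^2=\tfrac1b\|v\|^2,\qquad 
\mathbb E\|P_\ell v-\tfrac1bv\|^2=\tfrac{b-1}{b^2}\|v\|^2 .
$$

(a) The first identity and Assumption 2 give the conditional mean. Hence $bD_k=\mathbb E\langle\mathbf u_k,\mathbf\Delta_k\rangle$, and Assumption 1 gives both bounds.

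(b) Row $i$ of $\mathbf h_k$ is

$$
P_{\ell_{i,k}}\big(\nabla f_i(x_{i,k},\xi_{i,k})-\nabla f_i(x^*)\big)+\big(P_{\ell_{i,k}}-\tfrac1bI\big)\nabla f_i(x^*).
$$

Use $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, the other two identities, and Assumption 2 to get $|\mathbf h_k|^2\le\frac2b|\mathbf\Delta_k|^2+\sigma^2$. Every convex function $\phi$ with $L$-Lipschitz gradient satisfies [11, Theorem 2.1.5]

$$
\|\nabla\phi(x)-\nabla\phi(x')\|^2\le L\langle x-x',\nabla\phi(x)-\nabla\phi(x')\rangle .
$$

Applied to each $f_i$, this gives $|\mathbf\Delta_k|^2\le LbD_k$. ∎

**Remark 1.** In [1, Lemma 5(g)], $\|\mathbf G(\mathbf x_k)\|^2$ is bounded by $2L^2\|\mathbf u_k\|^2$. This fails at $\mathbf x_k=\mathbf x^*$ unless $\mathbf G^*=0$. For $b\ge2$ the missing term matters: starting from $\mathbf x^*$ with exact gradients, block sampling alone gives $\mathbb E\|\bar x_1-x^*\|^2=\gamma_0^2(b-1)\|\mathbf G^*\|^2/(bm)^2$. This is why $\mathbf G^*$ appears in $\sigma^2$.

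**Lemma 2.** Let $\rho\triangleq\|\mathbf W-\mathbf J\|_2$, and let $\mathbf v,\mathbf z\in\mathbb R^{m\times n}$ with $\mathbf J\mathbf z=0$.

(a) $\|\mathbf W\|_2\le1$, $\rho<1$, and $\|\mathbf W\mathbf z\|\le\rho\|\mathbf z\|$.

(b) $\|\mathbf W(\mathbf v+\mathbf z)\|^2\le\|\mathbf v\|^2+\frac{\rho^2}{1-\rho}\|\mathbf z\|^2$.

*Proof.* (a) For $v\in\mathbb R^m$, Jensen's inequality gives $\|\mathbf Wv\|^2\le\sum_{i,j}W_{ij}v_j^2=\|v\|^2$. As $W_{ii}>0$, equality forces $v_j=v_i$ on every edge, so that $v$ is constant. By compactness, the norm of $\mathbf W$ on $\mathbf 1^\perp$ is less than one. This norm is $\rho$, because $\mathbf W-\mathbf J=\mathbf W\mathbf\Pi$.

(b) Convexity of the square gives, for real $s$ and $t$,

$$
(\rho s+t)^2\le\rho s^2+\frac{t^2}{1-\rho}. \tag{4}
$$

The decomposition $\mathbf W(\mathbf v+\mathbf z)=\mathbf J\mathbf v+\mathbf W(\mathbf\Pi\mathbf v+\mathbf z)$ is orthogonal. By (a) and (4),

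$$
\|\mathbf W(\mathbf v+\mathbf z)\|^2
\le\|\mathbf J\mathbf v\|^2+\big(\rho\|\mathbf\Pi\mathbf v\|+\rho\|\mathbf z\|\big)^2
\le\|\mathbf J\mathbf v\|^2+\rho\|\mathbf\Pi\mathbf v\|^2+\tfrac{\rho^2}{1-\rho}\|\mathbf z\|^2 .
$$

The first two terms on the right sum to at most $\|\mathbf v\|^2$. ∎

## III. Convergence and Rate Analysis

Lemma 2(b) has no cross term, and its coefficient of $\|\mathbf v\|^2$ is one. The correction $\gamma_k\mathbf z_k$ in (3) therefore enters only through $\gamma_k^2|\mathbf z_k|^2$, just as zero-mean noise would. Define

$$
p\triangleq\frac{2\rho^2}{(1-\rho)^2},\qquad 
K\triangleq1+\frac{8\rho^2}{(1-\rho)^3},\qquad 
\theta_1\triangleq\frac{\mu}{2b},\qquad 
V_k\triangleq|\mathbf u_k|^2+p\gamma_k^2|\mathbf z_k|^2 .
$$

The value of $\theta_1$ is the same as in [1].

**Proposition 1 (Recursive error bound).** Whenever $KL\gamma_k\le\frac34$,

$$
V_{k+1}\le(1-\theta_1\gamma_k)V_k+K\sigma^2\gamma_k^2 .
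$$

*Proof.* Apply Lemma 2(b) to the first equation of (3). Apply Lemma 2(a), $\|\mathbf W-\mathbf I\|_2\le2$, and (4) to the second. Taking expectations,

$$
\begin{aligned}
|\mathbf u_{k+1}|^2&\le|\mathbf u_k|^2-2\gamma_kD_k+\gamma_k^2|\mathbf h_k|^2+\tfrac{1-\rho}{2}\,p\gamma_k^2|\mathbf z_k|^2,\\
|\mathbf z_{k+1}|^2&\le\rho|\mathbf z_k|^2+\tfrac4{1-\rho}|\mathbf h_k|^2 .
\end{aligned}
$$

Add $p\gamma_k^2$ times the second line to the first. The coefficient of $|\mathbf h_k|^2$ becomes $K\gamma_k^2$. Using $\gamma_{k+1}\le\gamma_k$ and Lemma 1(b), we obtain for every $k$

$$
V_{k+1}\le|\mathbf u_k|^2-2\gamma_k(1-KL\gamma_k)D_k+\tfrac{1+\rho}{2}\,p\gamma_k^2|\mathbf z_k|^2+K\sigma^2\gamma_k^2 . \tag{5}
$$

Now let $KL\gamma_k\le\frac34$. Lemma 1(a) gives $2(1-KL\gamma_k)D_k\ge\theta_1|\mathbf u_k|^2$. Moreover $K(1-\rho)\ge1-\rho+\rho^2\ge\frac34$, so

$$
2\theta_1\gamma_k\le L\gamma_k\le\tfrac{3}{4K}\le1-\rho .
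$$

Thus $\frac{1+\rho}2\le1-\theta_1\gamma_k$, and the claim follows from (5). ∎

We now prove the main theorem. The rates in part (b) do not rely on the recursions in part (a), which are included to recover the whole statement of [1].

**Theorem 1 (Rate statements).** Consider Algorithm 1 under Assumptions 1–5, with $\gamma_k=\gamma/(k+\Gamma)$ for any $\gamma,\Gamma>0$. Put

$$
\mathrm{err}_{1,k}\triangleq\mathbb E\|\bar x_k-x^*\|^2,\qquad 
\mathrm{err}_{2,k}\triangleq|\mathbf\Pi\mathbf x_k|^2,\qquad 
\mathrm{err}_{3,k}\triangleq|\mathbf\Pi\mathbf y_k|^2,
$$

and let $k_0$ be the first $k\ge0$ with $KL\gamma_k\le\frac34$.

(a) There are positive scalars $\theta_2,\dots,\theta_9$ with $\theta_4,\theta_6<1$ such that, for all $k\ge0$,

$$
\begin{aligned}
\mathrm{err}_{1,k+1}&\le(1-\theta_1\gamma_k)\mathrm{err}_{1,k}+\theta_2\gamma_k\mathrm{err}_{2,k}+\theta_3\gamma_k^2,\\
\mathrm{err}_{2,k+1}&\le(1-\theta_4)\mathrm{err}_{2,k}+\theta_5\gamma_k^2\mathrm{err}_{3,k},\\
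\mathrm{err}_{3,k+1}&\le(1-\theta_6)\mathrm{err}_{3,k}+\theta_7\mathrm{err}_{1,k}+\theta_8\mathrm{err}_{2,k}+\theta_9 .
\end{aligned}
$$

(b) If $\gamma>1/\theta_1$, then for all $k\ge0$,

$$
\boxed{\ \mathrm{err}_{1,k}\le\frac{A}{m(k+\Gamma)},\qquad 
\mathrm{err}_{2,k}\le\frac{X^2}{(k+\Gamma)^2},\qquad 
\mathrm{err}_{3,k}\le Y^2,\ }
$$

where

$$
\begin{aligned}
A&\triangleq\max\Big\{\frac{K\sigma^2\gamma^2}{\gamma\theta_1-1},\ \max_{k\le k_0}(k+\Gamma)V_k\Big\},\\
Y&\triangleq\max\Big\{|\mathbf\Pi\mathbf y_0|,\ \frac{2}{1-\rho}\Big(\sigma^2+\frac{2L^2A}{b\Gamma}\Big)^{1/2}\Big\},\\
X&\triangleq\Big(\Gamma+\frac1{1-\rho}\Big)\Big(|\mathbf\Pi\mathbf x_0|+\frac{\rho\gamma_0Y}{1-\rho}\Big).
\end{aligned}
$$

*Proof.* By Proposition 1, $V_{k+1}\le V_k+K\sigma^2\gamma_k^2$ for $k\ge k_0$. Since $\sum_k\gamma_k^2<\infty$, the sequence $V_k$ is bounded. Lemma 1 then gives $|\mathbf h_k|\le H$ for all $k$, where

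$$
H^2\triangleq\sigma^2+\tfrac{2L^2}{b}\sup_kV_k .
$$

Apply $\mathbf\Pi$ to (2), and use Lemma 2(a) and $\mathbf g_{k+1}-\mathbf g_k=\mathbf h_{k+1}-\mathbf h_k$:

$$
|\mathbf\Pi\mathbf x_{k+1}|\le\rho|\mathbf\Pi\mathbf x_k|+\rho\gamma_k|\mathbf\Pi\mathbf y_k|,\qquad 
|\mathbf\Pi\mathbf y_{k+1}|\le\rho|\mathbf\Pi\mathbf y_k|+2H . \tag{6}
$$

Note also that $m\,\mathrm{err}_{1,k}=|\mathbf J\mathbf u_k|^2\le|\mathbf u_k|^2\le V_k$.

(a) Squaring (6) and using (4) gives the last two recursions, with $\theta_4=\theta_6=\frac{1-\rho}2$, $\theta_5=\frac1{1-\rho}$, $\theta_9=\frac{4H^2}{1-\rho}$, and any $\theta_7,\theta_8>0$.

For the first recursion, write $\mathbf J\mathbf u_k=\mathbf u_k-\mathbf\Pi\mathbf x_k$. Lemma 1(a), the bound $|\mathbf\Delta_k|\le L|\mathbf u_k|$, and Young's inequality give

$$
\mathbb E\langle\mathbf J\mathbf u_k,\mathbf h_k\rangle
\ge\tfrac\mu b|\mathbf u_k|^2-\tfrac Lb|\mathbf u_k|\,|\mathbf\Pi\mathbf x_k|
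\ge\theta_1|\mathbf u_k|^2-\tfrac{L^2}{2b\mu}\mathrm{err}_{2,k}.
$$

By (3), $\mathbf J\mathbf u_{k+1}=\mathbf J\mathbf u_k-\gamma_k\mathbf J\mathbf h_k$. Expanding the square,

$$
\mathrm{err}_{1,k+1}\le(1-2\theta_1\gamma_k)\mathrm{err}_{1,k}+\tfrac{L^2}{bm\mu}\gamma_k\mathrm{err}_{2,k}+\tfrac{1}{m}\gamma_k^2|\mathbf J\mathbf h_k|^2 . \tag{7}
$$

Take $\theta_2=L^2/(bm\mu)$ and any $\theta_3\ge H^2/m$.

(b) *Optimality.* We show that $V_k\le A/(k+\Gamma)$. This holds for $k\le k_0$ by the definition of $A$. Suppose it holds for some $k\ge k_0$, and put $t=k+\Gamma$. Since $1-\theta_1\gamma_k\ge0$, Proposition 1 gives

$$
V_{k+1}\le\Big(1-\frac{\gamma\theta_1}{t}\Big)\frac At+\frac{(\gamma\theta_1-1)A}{t^2}=\frac{(t-1)A}{t^2}\le\frac{A}{t+1}.
$$

*Tracking.* We now have $\sup_kV_k\le A/\Gamma$, so $2H\le(1-\rho)Y$. The second inequality of (6) gives $|\mathbf\Pi\mathbf y_k|\le Y$ by induction.

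*Consensus.* Unrolling the first inequality of (6) gives

$$
|\mathbf\Pi\mathbf x_k|\le\rho^k|\mathbf\Pi\mathbf x_0|+Y\sum_{s=1}^k\rho^s\gamma_{k-s}.
$$

We have $k\rho^k\le\frac1{1-\rho}$, and $(k+\Gamma)\gamma_{k-s}\le\gamma_0(\Gamma+s)$ for $1\le s\le k$. Therefore

$$
(k+\Gamma)|\mathbf\Pi\mathbf x_k|\le\Big(\Gamma+\frac1{1-\rho}\Big)|\mathbf\Pi\mathbf x_0|+\gamma_0Y\sum_{s\ge1}\rho^s(\Gamma+s)=X .\qquad∎
$$

The proof is complete. The remaining remarks compare its constants with those of [1].

**Remark 2 (The original statement).** In [1, Theorem 1(b)], the three constants $\widehat{\mathrm{err}}_j$ are written in terms of the scalars of part (a). Each is at least a positive multiple of $\theta_3$. Neither these multiples nor the hypotheses involve $\theta_3$, and the proof there begins by taking $\theta_3$ sufficiently large.

The same choice is available here. It preserves (a) and makes the three constants exceed $A/m$, $X^2$, and $Y^2$. Hence Theorem 1 implies the statement as printed. Our $\theta_3$ and $\theta_9$ depend on the initial point, as does the enlarged $\theta_3$ of [1].

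**Remark 3 (The initial iterations).** If $\Gamma\ge4KL\gamma/3$, then $k_0=0$ and the inner maximum in $A$ is simply $\Gamma V_0$, where $V_0=|\mathbf u_0|^2+p\gamma_0^2\|\mathbf G^*\|^2/b^2$.

For $b\ge2$, this covers every stepsize admitted in [1] with the coefficients of its Proposition 1. Those coefficients satisfy

$$
\theta_2\ge\tfrac{L^2}{bm\mu},\qquad\theta_5\ge\tfrac{\rho^2}{2(1-\rho)},\qquad\theta_7\ge\tfrac{3mL^2}{b},\qquad\theta_4,\theta_6\le1-\rho .
$$

Since $\gamma^2/(\gamma\theta_1-1)\ge4/\theta_1^2$, the hypothesis $\Gamma>2C_1C_4C_5/C_3$ made there gives

$$
\frac1{\gamma_0}>\frac{12\gamma^2\theta_2\theta_5\theta_7}{(\gamma\theta_1-1)\theta_4\theta_6}\ge\frac{288L^4\rho^2}{\mu^3(1-\rho)^3}\ge36L(K-1).
$$

That paper also assumes $\gamma_0\le\frac{b\mu}{4(b-1)L^2}\le\frac1{2L}$. Together these give $KL\gamma_0\le\frac12+\frac1{36}<\frac34$.

For arbitrary $b$ and $\Gamma$, the constant $A$ is still bounded explicitly, because (5) and Lemma 1(a) give

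$$
V_k+\tfrac{b\sigma^2}{2L^2}\le\Big(V_0+\tfrac{b\sigma^2}{2L^2}\Big)\prod_{j<k}\Big(1+\tfrac{2KL^2}{b}\gamma_j^2\Big).
$$

**Remark 4 (The leading term).** Although $A$ depends on $\rho$, the theorem also yields an asymptotic constant that does not. The rows of $\mathbf h_k$ are independent given $\mathscr F_k$, so in the setting of part (b),

$$
|\mathbf J\mathbf h_k|^2\le\tfrac1{b^2}|\mathbf\Delta_k|^2+\tfrac1m|\mathbf h_k|^2\le\tfrac{\sigma^2}{m}+O(1/k).
$$

The middle term of (7) is $O(k^{-3})$. Chung's lemma [10] states that if $r_k\ge0$ and $r_{k+1}\le(1-a/k)r_k+c/k^2$ for all large $k$, with $a>1$ and $c>0$, then $\limsup_k kr_k\le c/(a-1)$. Applying it to (7), with $a\uparrow2\gamma\theta_1$ and $c\downarrow\gamma^2\sigma^2/m^2$, gives

$$
\limsup_{k\to\infty}k\,\mathrm{err}_{1,k}\le\frac{\gamma^2\sigma^2}{m^2(2\gamma\theta_1-1)} .
$$

## IV. Concluding Remarks

The optimality rate of DRBSGT follows from one scalar recursion, because mixing makes the zero-sum tracking correction a second-order perturbation. The tracking and consensus bounds then follow in turn from contraction by $\rho$. We have not optimized the dependence on the network. The stepsize threshold in Proposition 1 scales as $(1-\rho)^3$, whereas $(1-\rho)^2$ is known for full stochastic gradients [2], [5]. With diminishing stepsizes, this affects only $k_0$ and the constants.

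## References

[1] F. Yousefian, J. Yevale, and H. D. Kaushik. Distributed randomized block stochastic gradient tracking method. arXiv:2110.06575, 2021.

[2] S. Pu and A. Nedić. Distributed stochastic gradient tracking methods. *Mathematical Programming*, 187:409–457, 2021.

[3] A. Koloskova, T. Lin, and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021. arXiv:2202.03836.

[4] S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

[5] S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

[6] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Transactions on Automatic Control*, 66, 2021. arXiv:1909.06479.

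[7] S. Han. Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory. arXiv:1810.00257, 2018.

[8] M. Bin, I. Notarnicola, L. Marconi, and G. Notarstefano. A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization. arXiv:1911.06665, 2019.

[9] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

[10] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
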